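# An Elementary Proof of the Hoeffding and Bernstein Inequalities for Markov Dependent Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Hoeffding and Bernstein inequalities of Neeman, Shi and Ward for time-dependent matrix-valued functions of a possibly nonreversible Markov chain on a general state space. We recover their moment generating function bounds exactly, and their tail bounds with better constants. The Hoeffding estimate comes from differentiating one weighted norm, and the Bernstein estimate from completing one square. One application of Cauchy's theorem replaces the multi-matrix Golden–Thompson inequality used in earlier proofs.

## 1 Introduction

The inequalities of Hoeffding and Bernstein extend from independent scalars to functions of a Markov chain [2, 6, 8, 9], and also to independent random matrices [1, 14]. Garg, Lee, Song and Srivastava [3] handled the two difficulties together for walks on expanders. Neeman, Shi and Ward [10] then proved both inequalities for time-dependent matrix-valued functions of any chain with an absolute spectral gap.

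Each of the two main theorems of [10] bounds a noncommutative moment generating function and a tail probability,
$$
\mathbb E\Big\|\prod_{j=1}^n \exp\Big(\frac\theta2F_j(s_j)\Big)\Big\|_F^2
\qquad\text{and}\qquad
\Pr\Big(\lambda_{\max}\Big(\sum_{j=1}^nF_j(s_j)\Big)\ge t\Big).
$$
We prove all four bounds from first principles. The most advanced result we use is Cauchy's integral theorem on a rectangle, and the references serve only for attribution and comparison.

### 1.1 Related work

The sharp scalar Hoeffding inequality for Markov chains is due, in increasing generality, to León and Perron [8], Miasojedow [9], and Fan, Jiang and Sun [2]. A Bernstein counterpart appears in [6]. For matrices, finite chains were treated in [3, 11] and general chains in [10]. Song [12] obtained the prefactor $d$ and the sharp Hoeffding exponent by combining the estimates of [10] with the trace inequality of Sutter, Berta and Tomamichel [13], and also improved the Bernstein constants. Our contribution is the proof, and we claim no priority for the constants.

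As for methods, the proof in [10] reduces the problem to the norm of a one-step operator. It identifies this norm with an asymptotic growth rate, using discretization, Weyl's theorem and a Krein–Rutman type theorem. It then bounds the rate by a coupling with a two-state chain (Hoeffding) or by a recursion (Bernstein).

The closest earlier work, and the simplest proof we know, is Kachaiev's treatment [7] of the Hoeffding case. It reaches the one-step operator through a factorization of the Markov operator. A Schur complement then turns the norm bound into a resolvent condition. That condition is verified by locating the pole of the resolvent, reducing to two endpoints by convexity, and applying the weighted AM–GM inequality and the classical Hoeffding lemma. To obtain tail bounds, [7], [10] and [12] all invoke a multi-matrix Golden–Thompson inequality [3, 13], whose proof rests on complex interpolation and the Lie–Trotter formula.

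We keep the short reduction to a one-step operator: Sections 4 and 5 follow [10], in the form given in [7]. We replace everything after it.

- Lemma 6.1 takes the place of the Golden–Thompson inequality. Its statement is a consequence of [13], where the analytic family and the density that we use originate. Our proof needs no interpolation, subharmonicity or Lie–Trotter limit.
- Lemma 6.2 bounds the one-step norm in the Hoeffding case by a differential inequality. It needs no resolvent, endpoint reduction or scalar Hoeffding lemma. Varying a norm along a semigroup is a familiar device from Gross's work on hypercontractivity [4], but we have not seen it used for this problem.
- Lemma 6.3 handles the Bernstein case. Its three power series estimates are those of [10, Section 6.3], in the tradition of [3, 5]. We insert them directly into a quadratic form, which removes both the recursion and the growth rate lemma.

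## 2 Main Results

We work under the following hypotheses.

**Assumption 2.1.** The states $s_1,\dots,s_n$ form a stationary Markov chain on a measurable space $\mathcal X$, with kernel $P$, stationary law $\mu$ and absolute spectral gap $1-\lambda>0$ (Definition 3.1).

**Assumption 2.2.** Each $F_j$ is a bounded measurable map from $\mathcal X$ to the $d\times d$ Hermitian matrices, and $\mathbb E_\mu F_j=0$.

**Assumption 2.3.** We have $a_jI\preceq F_j(x)\preceq b_jI$ for every $j$ and $x$.

**Assumption 2.4.** We have $\|\mathbb E_\mu F_j^2\|\le\mathcal V_j$ and $\|F_j(x)\|\le\mathcal M$ for every $j$ and $x$, where $\mathcal M>0$.

For $z\in\mathbb C$, set
$$
\Phi(z)=\mathbb E\Big\|\prod_{j=1}^n\exp\Big(\frac z2F_j(s_j)\Big)\Big\|_F^2,
\qquad S=\sum_{j=1}^nF_j(s_j),
\qquad \alpha=\frac{1+\lambda}{1-\lambda}.
$$
We assume that the quantities $\Delta^2$ and $\sigma^2$ below are positive, since otherwise every $F_j$ vanishes almost everywhere.

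**Theorem 2.5 (Hoeffding).** *Suppose that Assumptions 2.1, 2.2 and 2.3 hold, and let $\Delta^2=\sum_j(b_j-a_j)^2$. If $\theta=\operatorname{Re}z>0$, then*
$$
\Phi(z)\le d\exp\Big(\frac{\alpha\theta^2\Delta^2}{8}\Big).
$$
*For every $t>0$,*
$$
\Pr(\lambda_{\max}(S)\ge t)\le d\exp\Big(-\frac{2t^2}{\alpha\Delta^2}\Big).
$$

For real $z$, the first bound is that of [10, Theorem 2.5]. The tail bound there has $d^{2-\pi/4}$ in place of $d$ and $\pi^2/8$ in place of $2$, so it follows from the one above.

**Theorem 2.6 (Bernstein).** *Suppose that Assumptions 2.1, 2.2 and 2.4 hold. Let $\sigma^2=\sum_j\mathcal V_j$ and*
$$
\psi(r)=e^r-r-1+\frac{\lambda(e^r-1)^2}{1-\lambda e^r}.
$$
*If $\theta=\operatorname{Re}z>0$ and $\lambda e^{\mathcal M\theta}<1$, then*
$$
\Phi(z)\le d\exp\Big(\frac{\sigma^2}{\mathcal M^2}\,\psi(\mathcal M\theta)\Big).
$$
*For every $t>0$,*
$$
\Pr(\lambda_{\max}(S)\ge t)\le d\exp\Big(-\frac{t^2}{\alpha(2\sigma^2+\mathcal Mt)}\Big).
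$$

For real $z$, the first bound is that of [10, Theorem 2.6], on the range $0<\theta<\log(1/\lambda)/\mathcal M$ used in its proof. (The $\log(1-\lambda)$ printed in that statement is a misprint, as it gives an empty range.) The tail bound there is
$$
d^{2-\pi/4}\exp\Big(-\frac{t^2}{(32/\pi^2)(\alpha\sigma^2+\beta\mathcal Mt)}\Big),
\qquad
\beta=\begin{cases}4/(3\pi),&\lambda=0,\\ 8/(\pi(1-\lambda)),&\lambda>0.\end{cases}
$$
It follows from ours because $2\le32/\pi^2$ and $\alpha\le32\beta/\pi^2$. In the two cases, the last inequality reads $1\le128/(3\pi^3)$ and $1+\lambda\le256/\pi^3$.

**Remark 2.7.** The two corollaries of [10] follow as well. Complex matrices are already allowed in Assumption 2.2. If $s_1\sim\nu\ll\mu$, the path has density $\frac{d\nu}{d\mu}(s_1)$ with respect to the stationary path, so all four bounds hold with the extra factor $\operatorname{ess\,sup}\frac{d\nu}{d\mu}$.

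### 2.1 Roadmap

Section 4 writes $\Phi(z)$ in terms of a product of operators. Section 5 bounds this expression by a product of one-step norms that depend only on $\operatorname{Re}z$. Section 6 shows that a bound for $\Phi$ on a vertical line gives a tail bound, and then estimates the one-step norm under each set of hypotheses.

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for Hilbert space norms and operator norms. Products are ordered with the index increasing from left to right. The Hermitian $d\times d$ matrices form a real Hilbert space $\mathbb H_d$ with inner product $\operatorname{tr}(AB)$.

### 3.2 Markov chains

On $L^2(\mu)$, let $(Ph)(x)=\int h(y)P(x,dy)$, and let $\Pi h=\mathbb E_\mu h$ be the orthogonal projection onto the constants. Since $P$ fixes constants and $\mu$ is stationary, $P\Pi=\Pi P=\Pi$.

**Definition 3.1.** The *absolute spectral gap* of $P$ is $1-\lambda$, where $\lambda=\|P-\Pi\|$.

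### 3.3 Matrix-valued functions

From now on, operators act on the real Hilbert space $\mathcal H=L^2(\mu;\mathbb H_d)$, with $\langle g,h\rangle=\mathbb E_\mu\operatorname{tr}(gh)$. An orthonormal basis of $\mathbb H_d$ identifies $\mathcal H$ with $d^2$ orthogonal copies of $L^2(\mu)$. The operators $P$ and $\Pi$ act on each copy separately, so $\|P-\Pi\|=\lambda$ on $\mathcal H$ too. The constant function $\mathbf I(x)=I$ has $\|\mathbf I\|^2=d$.

## 4 Starting point

Fix $z=\theta+iy$ with $\theta,y$ real. Let $W_j(x)=e^{zF_j(x)/2}$, and define $E_j$ on $\mathcal H$ by $E_jh=W_jhW_j^*$. By the Markov property and downward induction on $j$,
$$
(E_jPE_{j+1}\cdots PE_n\mathbf I)(s_j)
=\mathbb E\big[W_j(s_j)\cdots W_n(s_n)\,W_n(s_n)^*\cdots W_j(s_j)^*\,\big|\,s_j\big].
$$
Taking the expected trace at $j=1$ gives
$$
\Phi(z)=\langle\mathbf I,\;E_1PE_2\cdots PE_n\mathbf I\rangle. \tag{4.1}
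$$

## 5 Bounding the operator norm

Define bounded self-adjoint operators on $\mathcal H$ by
$$
Dh=\Pi h+\sqrt\lambda\,(h-\Pi h),\qquad T_jh=\tfrac12(F_jh+hF_j).
$$
For real $\tau$ we have $e^{\tau T_j}h=e^{\tau F_j/2}he^{\tau F_j/2}$, because both sides solve $u'=T_ju$ with $u(0)=h$.

**Lemma 5.1.** *With $\theta=\operatorname{Re}z$, we have $\Phi(z)\le d\prod_{j=1}^n\|De^{\theta T_j/2}\|^2$.*

*Proof.* Let $C=\Pi+(P-\Pi)/\lambda$, with $C=\Pi$ if $\lambda=0$. This operator fixes the constants and is a contraction of their orthogonal complement into itself. Hence $\|C\|\le1$ and $P=DCD$. Substituting into (4.1) and using $D\mathbf I=\mathbf I$, we get
$$
\Phi(z)=\langle\mathbf I,(DE_1D)\,C\,(DE_2D)\cdots C\,(DE_nD)\mathbf I\rangle\le d\prod_{j=1}^n\|DE_jD\|.
$$
Now $E_j=e^{\theta T_j/2}U_je^{\theta T_j/2}$, where $U_jh=e^{iyF_j/2}he^{-iyF_j/2}$ is an isometry. Since $e^{\theta T_j/2}D$ is the adjoint of $De^{\theta T_j/2}$, it follows that $\|DE_jD\|\le\|De^{\theta T_j/2}\|^2$. ∎

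The hypotheses on $F_j$ pass to $T_j$ as follows.

**Proposition 5.2.**

1. *If $h$ is constant, then $\langle h,T_jh\rangle=0$.*
2. *Under Assumption 2.3, $a_j\|h\|^2\le\langle h,T_jh\rangle\le b_j\|h\|^2$ for all $h$.*
3. *Under Assumption 2.4, $\|T_j\|\le\mathcal M$, and $\|T_jh\|^2\le\mathcal V_j\|h\|^2$ if $h$ is constant.*

*Proof.* Parts 1 and 2 follow from $\langle h,T_jh\rangle=\mathbb E_\mu\operatorname{tr}(hF_jh)$. Since $\|hF_j\|_F=\|F_jh\|_F$ pointwise, the triangle inequality gives $\|T_jh\|^2\le\mathbb E_\mu\operatorname{tr}(hF_j^2h)$, which yields part 3. ∎

## 6 Final bounds

### 6.1 From the MGF to tail bounds

Let $\xi$ be the probability measure on $\mathbb R$ with density $\frac\pi4\cosh^{-2}(\pi y/2)$.

**Lemma 6.1.** *Let $A_1,\dots,A_n$ be Hermitian matrices, $\Lambda=\lambda_{\max}(\sum_jA_j)$ and $G(z)=\prod_je^{zA_j/2}$. Then*
$$
e^{\Lambda}\le\int_{\mathbb R}\|G(1+iy)\|^2\,d\xi(y).
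$$

*Proof.* Let $v$ be a unit eigenvector of $\sum_jA_j$ for $\Lambda$, and put
$$
f(z)=e^{-\Lambda z}\big(v^*G(z)v\big)^2.
$$
This function is entire and is bounded on the strip $0\le\operatorname{Re}z\le1$. From $G(0)=I$ and $G'(0)=\frac12\sum_jA_j$ we get $f(0)=1$ and $f'(0)=0$.

The only zero of $\sin^2(\pi z/2)$ in the strip is a double zero at $0$. Therefore $(f(z)-1)/\sin^2(\pi z/2)$ is holomorphic on a neighborhood of the strip, and in the strip it is $O(e^{-\pi|\operatorname{Im}z|})$. By Cauchy's theorem, its integrals over the two boundary lines agree:
$$
\int_{\mathbb R}\frac{f(1+iy)-1}{\cosh^2(\pi y/2)}\,dy=\int_{\mathbb R}\frac{1-f(iy)}{\sinh^2(\pi y/2)}\,dy.
$$
Since $G(iy)$ is unitary, $|f(iy)|\le1$, so the right side has nonnegative real part. Hence
$$
1\le\int\operatorname{Re}f(1+iy)\,d\xi(y)\le e^{-\Lambda}\int\|G(1+iy)\|^2\,d\xi(y). \qquad\blacksquare
$$

Apply the lemma to $A_j=\theta F_j(s_j)$ with $\theta>0$, and bound the operator norm by the Frobenius norm. Markov's inequality and Tonelli's theorem give
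$$
\Pr(\lambda_{\max}(S)\ge t)\le e^{-\theta t}\,\mathbb Ee^{\theta\lambda_{\max}(S)}\le e^{-\theta t}\sup_{\operatorname{Re}z=\theta}\Phi(z). \tag{6.1}
$$
It remains to estimate $\|De^{\theta T_j/2}\|$. In the next two lemmas we fix $j$ and omit it from the notation.

### 6.2 Hoeffding

The quantity $\|Du\|^2$ gives weight $1$ to the constant part of $u$ and weight $\lambda$ to the mean-zero part. We apply the exponential gradually, while lowering the second weight from $1$ to $\lambda$.

**Lemma 6.2.** *Under Assumption 2.3, for every $\theta>0$,*
$$
\|De^{\theta T/2}\|^2\le\exp\big(\alpha\theta^2(b-a)^2/8\big).
$$

*Proof.* Replacing $F$ by $\theta F$, we may take $\theta=1$. Fix $h\in\mathcal H$, and for $0\le\tau\le1$ set
$$
u=e^{\tau T/2}h,\qquad w=\frac{\alpha-\tau}{\alpha+\tau},\qquad N=\|\Pi u\|^2+w\,\|u-\Pi u\|^2.
$$
The weight decreases from $w(0)=1$ to $w(1)=\lambda$, with $w'=-(1+w)^2/(2\alpha)$. Thus $N(0)=\|h\|^2$ and $N(1)=\|De^{T/2}h\|^2$, and it suffices to prove that $N'\le\alpha(b-a)^2N/8$.

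Fix $\tau$. Since $u'=Tu/2$,
$$
N'=\langle\Pi u+w(u-\Pi u),\,Tu\rangle+w'\|u-\Pi u\|^2.
$$
If $u$ is constant, this is zero. Otherwise write $u=pe_1+qe_2$, where $p,q\ge0$, $e_1$ is a constant unit vector and $e_2$ is a mean-zero unit vector. Let $\kappa=\langle e_1,Te_2\rangle$ and $\delta=\langle e_2,Te_2\rangle$. By Proposition 5.2, the quadratic form of $T$ on the span of $e_1,e_2$ has matrix $\left(\begin{smallmatrix}0&\kappa\\ \kappa&\delta\end{smallmatrix}\right)$, and both eigenvalues lie in $[a,b]$. Their difference therefore satisfies
$$
\sqrt{4\kappa^2+\delta^2}\le b-a.
$$
With $m=(1+w)q/2$, we have
$$
N'=(1+w)\kappa pq+w\delta q^2+w'q^2
=m\Big(2\kappa\cdot p+\delta\cdot\frac{2w}{1+w}\,q\Big)-\frac{2m^2}{\alpha}.
$$
Since $2w/(1+w)\le\sqrt w$ and $N=p^2+wq^2$, Cauchy–Schwarz bounds the bracket by $(b-a)\sqrt N$. Maximizing the resulting quadratic in $m$ gives
$$
N'\le m(b-a)\sqrt N-\frac{2m^2}{\alpha}\le\frac{\alpha(b-a)^2}{8}\,N. \qquad\blacksquare
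$$

*Proof of Theorem 2.5.* Lemmas 5.1 and 6.2 give the bound on $\Phi$. The tail bound is (6.1) with $\theta=4t/(\alpha\Delta^2)$. ∎

### 6.3 Bernstein

**Lemma 6.3.** *Under Assumption 2.4, if $r=\mathcal M\theta>0$ and $\lambda e^r<1$, then*
$$
\|De^{\theta T/2}\|^2\le1+\frac{\mathcal V}{\mathcal M^2}\,\psi(r).
$$

*Proof.* We bound the adjoint $e^{\theta T/2}D$. Write $h=u+v$ with $u=\Pi h$, so that $Dh=u+\sqrt\lambda\,v$ and $\langle u,v\rangle=0$. Proposition 5.2 gives $\langle u,Tu\rangle=0$ and $\langle v,e^{\theta T}v\rangle\le e^r\|v\|^2$, as well as
$$
\begin{aligned}
\langle u,T^ku\rangle&=\langle Tu,T^{k-2}Tu\rangle\le\mathcal V\mathcal M^{k-2}\|u\|^2&&(k\ge2),\\
\langle v,T^ku\rangle&\le\sqrt{\mathcal V}\,\mathcal M^{k-1}\|u\|\|v\|&&(k\ge1).
\end{aligned}
$$
Summing the exponential series, we obtain
$$
\langle Dh,e^{\theta T}Dh\rangle\le\Big(1+\frac{\mathcal V(e^r-r-1)}{\mathcal M^2}\Big)\|u\|^2+\frac{2\sqrt{\lambda\mathcal V}\,(e^r-1)}{\mathcal M}\|u\|\|v\|+\lambda e^r\|v\|^2.
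$$
By completing the square, the middle term is at most
$$
\frac{\mathcal V}{\mathcal M^2}\cdot\frac{\lambda(e^r-1)^2}{1-\lambda e^r}\,\|u\|^2+(1-\lambda e^r)\|v\|^2.
$$
Hence $\|e^{\theta T/2}Dh\|^2\le\|h\|^2+\mathcal V\mathcal M^{-2}\psi(r)\|u\|^2$, and the lemma follows from $\|u\|\le\|h\|$. ∎

*Proof of Theorem 2.6.* Lemmas 5.1 and 6.3, with $1+x\le e^x$, give the bound on $\Phi$.

For the tail, let $0<r<2/\alpha$. Since $k!\ge2^{k-1}$ and $r<2$, we have $e^r-1\le r/(1-r/2)$. Therefore
$$
\frac{1-\lambda e^r}{(1-\lambda)(e^r-1)}=\frac1{e^r-1}-\frac\lambda{1-\lambda}\ge\frac1r-\frac\alpha2>0.
$$
In particular $\lambda e^r<1$. The left side equals $1/(\psi(r)+r)$, so
$$
\psi(r)\le\frac{\alpha r^2}{2-\alpha r}.
$$
Take $\theta=2t/(\alpha(2\sigma^2+\mathcal Mt))$. Then $r=\mathcal M\theta<2/\alpha$, and the last display gives $\sigma^2\mathcal M^{-2}\psi(r)\le\theta t/2$. By (6.1), the tail probability is at most $de^{-\theta t/2}$, which is the stated bound. ∎

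## 7 Discussion

The proof shows where each feature of the problem is used. The tail bound needs only that a product of exponentials is unitary on the imaginary axis, is bounded on a strip, and has the sum of the exponents as its derivative at the origin. The one-step estimates see the chain only through the splitting into constants and mean-zero functions, so a general state space costs nothing.

The argument also explains the factor $(1+\lambda)/(1-\lambda)$. The square in Lemma 6.2 is completed by a weight solving $w'=-(1+w)^2/(2\alpha)$. This factor is the one value of $\alpha$ for which such a weight travels from $1$ to $\lambda$ in unit time.

As in [10], the variance proxy $\sigma^2$ is a sum of norms. The question raised there, whether it can be replaced by the norm of a sum, is not addressed here, because Lemma 5.1 estimates each time step separately.

## References

[1] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* 48 (2002), 569–579.

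[2] J. Fan, B. Jiang and Q. Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. *J. Mach. Learn. Res.* 22 (2021), no. 139, 1–35.

[3] A. Garg, Y. T. Lee, Z. Song and N. Srivastava. A matrix expander Chernoff bound. *STOC* 2018. arXiv:1704.03864.

[4] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97 (1975), 1061–1083.

[5] A. Healy. Randomness-efficient sampling within NC¹. *Comput. Complexity* 17 (2008), 3–37.

[6] B. Jiang, Q. Sun and J. Fan. Bernstein's inequalities for general Markov chains. arXiv:1805.10721, 2018.

[7] O. Kachaiev. A short operator proof of Hoeffding inequalities for Markov chains. arXiv:2609.23098, 2026.

[8] C. A. León and F. Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.* 14 (2004), 958–970.

[9] B. Miasojedow. Hoeffding's inequalities for geometrically ergodic Markov chains on general state space. *Statist. Probab. Lett.* 87 (2014), 115–120.

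[10] J. Neeman, B. Shi and R. Ward. Concentration inequalities for sums of Markov dependent random matrices. *Inf. Inference* 13 (2024).

[11] J. Qiu, C. Wang, B. Liao, R. Peng and J. Tang. A matrix Chernoff bound for Markov chains and its application to co-occurrence matrices. *NeurIPS* 2020. arXiv:2008.02464.

[12] Z. Song. Matrix Hoeffding and Bernstein bounds with sharp constants for Markov chains. Cryptology ePrint Archive, Paper 2026/1719.

[13] D. Sutter, M. Berta and M. Tomamichel. Multivariate trace inequalities. *Comm. Math. Phys.* 352 (2017), 37–58.

[14] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012), 389–434.
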